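# Competing with the Bayes-Optimal Learner in POMDPs by Searching One Episode Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes-Adaptive POMDP defines the best way to learn an unknown POMDP, but its search tree is as deep as the agent's lifetime. We show that in finite episodic POMDPs, given exact posterior samples, a search one episode deep can compete with this optimum. Our planner root-samples many models and minimizes regret per unit of disagreement among them. Its running time is polynomial in the number of episodes $N$, the number of states and the size of the one-episode tree. For every prior, its Bayes regret is at most $K(\mathrm{OPT}+1)$, where $\mathrm{OPT}$ is the Bayes-optimal regret for that prior. With a fixed number of unknown probabilities, $K$ is polynomial in the episode length and in $\log N$. If all models in the prior are mixing and observable, $K$ is also polynomial in the size of the POMDP and in the inverse mixing and observability constants. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no planner with such a running time achieves this under either assumption alone.

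## 1 Introduction

An agent that does not know its environment must decide how much reward to give up for information. The Bayes-Adaptive POMDP (BA-POMDP) [1] settles this in principle: the unknown model becomes part of the hidden state, and optimal learning becomes optimal planning. Katt, Oliehoek and Amato [2] extended Monte Carlo tree search to this problem. They proved that their method, BA-POMCP, still converges when each simulation uses one model sampled at the root.

That guarantee concerns a fixed search depth and a growing number of simulations. The reason to use a BA-POMDP, however, is the trade-off over the agent's whole lifetime. For $N$ episodes of length $h$ this calls for depth $hN$, and any fixed depth can lose a factor polynomial in $N$ (Proposition 9). We ask whether a shallow search can retain the benefit of Bayes-optimal learning.

Existing guarantees do not answer this. Regret bounds for posterior sampling [3, 4] and for observable POMDPs [5, 6] compare with an agent that knows the model. They do not compare with the best learner for the given prior. The near-Bayesian guarantee of Kolter and Ng [7] is additive and concerns fully observable problems. Closest in form are the results of Guha and Munagala [8] and Sellke and Valiant [9]. The latter show that, with independent bandit arms, Thompson sampling makes at most twice the optimal expected number of mistakes. We know of no comparable result with hidden state.

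We introduce *root-sampled disagreement search* (RDS). Given exact posterior samples, it plans one episode at a time and has Bayes regret at most $K(\mathrm{OPT}+1)$. For an arbitrary prior, $K$ is polynomial in $h$, in logarithmic terms, and in the number of count vectors that one episode can produce. For priors on mixing, observable POMDPs, $K$ is polynomial in all problem parameters and in $\log N$. Finally, we prove that if either assumption is dropped, such a fully polynomial factor is NP-hard to attain, even with time polynomial in the size of the one-episode tree.

## 2 Background

Section 2.1 fixes notation for POMDPs, and Section 2.2 describes the learning problem.

### 2.1 POMDPs

We consider finite sets of states $S$, actions $A$ and observations $Z$, with $|A|,|Z|\ge2$, a known reward function $R$ and an episode length $h$. A *model* $\theta=(b_0,T,O)$ consists of an initial distribution, a transition function and an observation function. Each episode starts in a fresh state $s_0\sim b_0$. At step $i$ the agent takes $a_i$, earns $R(s_{i-1},a_i)$, moves to $s_i\sim T(\cdot|s_{i-1},a_i)$ and sees $z_i\sim O(\cdot|s_i,a_i)$. It sees rewards only insofar as they are part of the observation.

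A *trajectory* is a sequence $\tau=(a_1,z_1,\dots,a_h,z_h)$. Its *likelihood* $P_\theta(\tau)$ is the probability of its observations when its actions are taken. A *policy* $\pi$ maps histories within an episode to actions. We write $\tau\in\pi$ for the $|Z|^h$ trajectories whose actions agree with $\pi$, so that $\sum_{\tau\in\pi}P_\theta(\tau)=1$.

Rewards are scaled so that the expected return $V_\theta(\pi)$ lies in $[0,1]$. The regret of a policy is
$$\Delta_\theta(\pi)=\max_{\pi'}V_\theta(\pi')-V_\theta(\pi).$$

### 2.2 BA-POMDPs

A model $\theta$ is drawn once from a prior on a set $\Theta$, and the agent then plays $N\ge2$ episodes. A *learner* $\mathcal L$ chooses the policy $\pi_t$ of episode $t$ from the earlier episodes, possibly at random. Since policies depend on history, this includes learning within an episode. Define
$$\mathrm{Reg}(\mathcal L,\theta)=\mathbf E\Big[\sum_{t=1}^N\Delta_\theta(\pi_t)\,\Big|\,\theta\Big],\qquad \mathrm{Reg}(\mathcal L)=\mathbf E\,\mathrm{Reg}(\mathcal L,\theta),\qquad \mathrm{OPT}=\min_{\mathcal L}\mathrm{Reg}(\mathcal L).$$
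A minimizer maximizes the expected lifetime return, so it is an optimal policy of the BA-POMDP with horizon $hN$.

In [1, 2] the prior is built from Dirichlet distributions, and the belief is a distribution over states and count vectors $\chi$. *Root sampling of the model* [2], which builds on [10, 11], draws $\chi$ from this belief and then a model from $\mathrm{Dir}(\chi)$. With an exact belief, the result is a sample from the posterior over models. We allow any prior and assume access to such samples.

## 3 BA-POMDPs via Disagreement Search

RDS uses its root samples in two ways. Their average estimates what a policy costs, and their spread measures what it could reveal.

**Disagreement.** At the start of an episode we draw $M=|A||Z|^hN^4$ models $\theta_1,\dots,\theta_M$. Write $P_j=P_{\theta_j}$ and $P^-(\tau)=\min_jP_j(\tau)$, and define
$$\hat\Delta(\pi)=\frac1M\sum_j\Delta_{\theta_j}(\pi),\qquad w(\pi)=\max_j\sum_{\tau\in\pi}\Big(\sqrt{P_j(\tau)}-\sqrt{P^-(\tau)}\Big)^2\in[0,1].$$
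The *disagreement* $w$ uses extremes rather than averages because a model with little posterior mass can account for most of the regret.

> **Algorithm 1.** RDS, episode $t$
> 1. Draw $\theta_1,\dots,\theta_M$ independently from the posterior.
> 2. Find the least integer $\beta_t\ge0$ for which some policy satisfies $\hat\Delta(\pi)\le\beta_t\,(w(\pi)+1/N)$.
> 3. Execute such a policy $\pi_t$, and write $w_t=w(\pi_t)$.

**Tree search.** The value $\beta=N$ is always feasible, so step 2 is a binary search. For fixed $\beta$ and $j$, we maximize the average sampled return plus a bonus $\beta(\sqrt{P_j(\tau)}-\sqrt{P^-(\tau)})^2$ for each $\tau\in\pi$. This takes one backward induction on the tree of a single episode. Apart from sampling, RDS therefore uses a number of arithmetic operations polynomial in $(|A||Z|)^h$, $|S|$ and $N$.

**Related rules.** Exploring where sampled models disagree is an established idea [12, 13]. Information-directed sampling [14] minimizes squared regret per unit of mutual information, and the decision-estimation coefficient [15] trades regret against Hellinger distance. RDS uses unsquared regret and the lower envelope $P^-$. These choices let us bound $\beta_t$ by the regret of any other learner.

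## 4 Theoretical Analysis

The analysis first compares RDS with an arbitrary learner and then bounds the total disagreement. Throughout, $\ell=\ln(|A||Z|hN)$ and $q=2+\log_2N$. Constants in $O(\cdot)$ are absolute.

**Definition 1.** A learner is *$K$-competitive* for a prior if its Bayes regret is at most $K(\mathrm{OPT}+1)$.

**Definition 2.** The *likelihood rank* $r$ of $\Theta$ is the dimension of the linear span of the functions $\theta\mapsto P_\theta(\tau)$ on $\Theta$, over all trajectories $\tau$.

**Theorem 3.** *Let $W=\sum_{t=1}^Nw_t$. For every prior and every learner $\mathcal L$,*
$$\mathrm{Reg}(\mathrm{RDS})\le38\,q\;\mathbf E\big[(\mathrm{Reg}(\mathcal L,\theta)+3)(W+1)\big].$$

*Proof.* See Appendix A. ∎

The idea is to run $\mathcal L$ on artificial data that are plausible under all the sampled models at once. The run halts at a rate of order $qw$. Until then $\mathcal L$ cannot rule out any sample, so it must also pay about $\beta_t$ per unit of disagreement.

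Our first main result needs no mixing, observability or identifiability.

**Theorem 4.** *For every prior on a set of likelihood rank $r$, RDS is $O(r^2h^2\ell^3)$-competitive.*

*Proof.* See Appendix B. ∎

**Corollary 5.** *Suppose that at most $d$ entries of $(b_0,T,O)$ are unknown. For every prior on them, including every mixture of Dirichlet priors, RDS is $O\big((2h+2)^{2d}h^2\ell^3\big)$-competitive.*

*Proof.* Summing over hidden state sequences expresses $P_\theta(\tau)$ as a polynomial of degree at most $2h+1$ in the unknown entries. Its monomials are indexed by the count vectors of one episode. Hence $r\le\binom{2h+1+d}{d}\le(2h+2)^d$. ∎

For a fixed POMDP the factor is thus polynomial in $h$, although the number of histories is exponential. Our second main result removes the exponential dependence on $d$, under two assumptions of the kind used in [5, 6].

**Definition 6.** A model is *$\eta$-mixing* if all its transition probabilities are at least $\eta$. It is *$\alpha$-observable* if, for each action $a$, the $|Z|\times|S|$ observation matrix $O_a$ has a left inverse $O_a^\dagger$ with $\ell_1$ operator norm at most $1/\alpha$.

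**Theorem 7.** *For every prior on $\eta$-mixing, $\alpha$-observable models, RDS is $K$-competitive with*
$$K=O\big(|S|^5|A|^4|Z|^4h^5\alpha^{-4}\eta^{-5}\ell^3\big).$$

*Proof.* See Appendix C. ∎

Neither assumption can be dropped. Call a randomized planner *tree-efficient* if, given a finitely supported prior explicitly, it outputs each episode's policy in time polynomial in $(|A||Z|)^h$, $N$ and the length of the input.

**Theorem 8.** *Fix $c\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no tree-efficient planner is*

1. *$2^{h^c}\,\mathrm{poly}(|S|,|A|,|Z|,h,1/\eta,\log N)$-competitive for all finitely supported priors on $\eta$-mixing models, or*
2. *$2^{h^c}\,\mathrm{poly}(|S|,|A|,|Z|,h,1/\alpha,\log N)$-competitive for all finitely supported priors on $\alpha$-observable models.*

*Here $\eta$ and $\alpha$ may vary with the instance.*

*Proof.* See Appendix D. ∎

## 5 Example Domains

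We evaluate the bounds on versions of the two domains of [2].

**Tiger.** Suppose that only the two listening accuracies are unknown. Likelihoods are then polynomials of degree at most $h$ in two variables. So $r\le\binom{h+2}2$, and RDS is $O(h^6\ell^3)$-competitive for every prior on the accuracies.

**POSysadmin.** Suppose that $n$ computers fail independently with a common unknown probability $f$, and that the rest of the model is known. Each transition probability has degree at most $n$ in $f$, so $r\le nh+1$. RDS is $O(n^2h^4\ell^3)$-competitive, although there are $2^n$ hidden states. With a separate Dirichlet prior on every row, as in [2], Corollary 5 applies with a much larger $d$.

**Fixed lookahead.** Searching a fixed number of episodes ahead is no substitute for the bonus.

**Proposition 9.** *There is a problem with $h=1$, $r=2$ and a uniform prior on one probability in which $\mathrm{OPT}=O(N^{2/3})$. For every fixed $H$, an agent that always plans exactly for the next $H$ episodes has regret linear in $N$ on this problem.*

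*Proof.* In each episode the tiger is on the left with unknown probability $p$. Opening the other door pays 1, opening the tiger's door pays 0, and neither reveals anything. Listening pays 0 and reveals the tiger, so its regret is at least $1/2$.

After $k$ listens, the better door has posterior expected regret $\mathbf E|p-\frac12|-|\mathbf Ep-\frac12|$. This is at most the posterior standard deviation, hence at most $1/(2\sqrt{k+3})$. Listening $\lceil N^{2/3}\rceil$ times gives the bound on OPT.

Once $k\ge H^2$, opening for $H$ episodes costs less than one listen. The agent therefore listens at most $H^2$ times. That many observations cannot determine the sign of $p-\frac12$, so its expected regret per episode is at least a positive constant depending on $H$. ∎

## 6 Conclusion

We have shown that root sampling and a search over one episode suffice to compete with the Bayes-optimal learner in episodic POMDPs. For a fixed POMDP and episode length, RDS is $O(\log^3N)$-competitive for every prior. The factor is fully polynomial under mixing and observability together, and this is NP-hard to achieve under either alone.

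The results are theoretical. The polynomials are large, the one-episode search is exhaustive, and we assume exact posterior samples without bounding the cost of producing them. The guarantee is informative only when OPT is small compared with $N$. Continuing tasks without resets remain open.

## A Proof of Theorem 3

### Notation

- $\mathcal F_t$ denotes the policies and trajectories before episode $t$. Given $\mathcal F_t$, the true model and the $M$ samples are independent and identically distributed.
- $F(\theta)=\mathrm{Reg}(\mathcal L,\theta)\in[0,N]$.
- $\hat F_t$ is the average of $F$ over the samples of episode $t$, and $\bar F_t=\mathbf E[F(\theta)|\mathcal F_t]$.

### Proof of Main Theorem

We use Lemma 10 below, which gives $\beta_t\le38q(\hat F_t+1)$.

There are at most $|A|^{|Z|^h}$ policies. By Hoeffding's maximal inequality,
$$\mathbf E\max_\pi\big(\mathbf E[\Delta_\theta(\pi)|\mathcal F_t]-\hat\Delta(\pi)\big)\le\sqrt{\frac{|Z|^h\ln|A|}{2M}}\le\frac1N.$$
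Given $\mathcal F_t$, the pair $(\pi_t,w_t)$ is independent of $\theta$. Therefore
$$\mathbf E\,\Delta_\theta(\pi_t)\le38q\,\mathbf E\big[(\hat F_t+1)(w_t+1/N)\big]+1/N.$$

Also $\mathbf E|\hat F_t-\bar F_t|\le N/(2\sqrt M)\le1/(2N)$ and $w_t+1/N\le2$. Using the same independence,
$$\mathbf E\big[\hat F_t(w_t+1/N)\big]\le\mathbf E\big[\bar F_t(w_t+1/N)\big]+1/N=\mathbf E\big[F(\theta)(w_t+1/N)\big]+1/N.$$
Summing over $t$ gives $\mathrm{Reg}(\mathrm{RDS})\le38q\,\mathbf E[(F(\theta)+1)(W+1)]+38q+1$, which implies the theorem. ∎

**Lemma 10.** *For every outcome of the sampling, $\beta_t\le38q(\hat F_t+1)$.*

*Proof.* Fix the samples and let $\beta^*=\min_\pi\hat\Delta(\pi)/(w(\pi)+1/N)$, so that $\beta_t=\lceil\beta^*\rceil$.

Run $\mathcal L$ from its first episode in the following artificial environment. When it chooses $\pi$, it receives $\tau\in\pi$ with the probability $k_\pi(\tau)$ given by Lemma 11. With the remaining probability, which is at most $19q\,w(\pi)$, the run halts.

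Let $I_s$ indicate that episode $s$ is reached, and let $\pi'_s$ be the policy chosen there. A run either halts or reaches all $N$ episodes, so
$$\sum_{s=1}^N\mathbf E\big[I_s\,(19q\,w(\pi'_s)+1/N)\big]\ge1.$$
By the definition of $\beta^*$,
$$\beta^*\le19q\sum_{s=1}^N\mathbf E\big[I_s\hat\Delta(\pi'_s)\big].\tag{1}$$

Fix $j$ and let $\mathbf E_j$ refer to a real run of $\mathcal L$ in $\theta_j$. Put $Y_s=\prod_{u<s}k_{\pi'_u}(\tau_u)/P_j(\tau_u)$. Lemma 11 gives $\mathbf E_jY_s^q\le1$. For $y\ge0$ and $x\in[0,1]$ we have $yx\le2x+2^{1-q}y^q$. Hence
$$\mathbf E\big[I_s\Delta_{\theta_j}(\pi'_s)\big]=\mathbf E_j\big[Y_s\Delta_{\theta_j}(\pi'_s)\big]\le2\,\mathbf E_j\Delta_{\theta_j}(\pi'_s)+1/N.$$
This is a Rényi change of measure, as used for example in [16]. Summing over $s$, averaging over $j$ and applying (1) yields $\beta^*\le19q(2\hat F_t+1)$. Rounding up adds at most 1. ∎

**Lemma 11.** *For each policy $\pi$ there are numbers $k_\pi(\tau)\ge0$, $\tau\in\pi$, vanishing where $P^-$ does, such that*
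$$1-19q\,w(\pi)\le\sum_{\tau\in\pi}k_\pi(\tau)\le1,\qquad\sum_{\tau\in\pi:\,P_j(\tau)>0}P_j(\tau)\Big(\frac{k_\pi(\tau)}{P_j(\tau)}\Big)^q\le1\quad\text{for all }j.$$

*Proof.* Write $w=w(\pi)$, and set
$$u=\min\{P_1,(1+1/q)P^-\},\qquad k_\pi=e^{-14qw}u.$$
Since $q\ge2$, we have $(1+\sqrt{1+1/q})^2\le5$.

Where $u<P_1$, we have $P_1>(1+1/q)P^-$. There,
$$P_1-u\le P_1-P^-=\frac{\sqrt{P_1}+\sqrt{P^-}}{\sqrt{P_1}-\sqrt{P^-}}\big(\sqrt{P_1}-\sqrt{P^-}\big)^2\le5q\big(\sqrt{P_1}-\sqrt{P^-}\big)^2.$$
Thus $1-5qw\le\sum u\le1$, which gives the first claim.

For the second, put $y=u/P_j\in[0,1+1/q]$. Taylor's theorem gives
$$y^q\le1+q(y-1)+\tfrac e2q^2(y-1)^2.$$
Moreover $P_j(y-1)^2\le5(\sqrt u-\sqrt{P_j})^2$. Because $P^-\le u\le P_1$ and $P^-\le P_j$,
$$(\sqrt u-\sqrt{P_j})^2\le(\sqrt{P_1}-\sqrt{P^-})^2+(\sqrt{P_j}-\sqrt{P^-})^2,$$
and the right side sums to at most $2w$. The linear term contributes $q(\sum u-1)\le0$. Therefore $\sum P_jy^q\le1+14q^2w\le e^{14q^2w}$. ∎

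## B Proof of Theorem 4

### Notation

- $\delta=1/(N|Z|^h)$.
- A *cell* is a set of models on which each likelihood $P_\theta(\tau)$ varies by at most $\delta$. We suppose that $J$ cells cover $\Theta$.
- $\Lambda=4\ln(eJ)+8\ln((M+1)N^3)=O(\ln J+h\ell)$.
- $H_\pi^2(P,Q)=\sum_{\tau\in\pi}(\sqrt{P(\tau)}-\sqrt{Q(\tau)})^2$ is the squared Hellinger distance.
- $C_t=\{\vartheta\in\Theta:\sum_{s<t}H^2_{\pi_s}(P_\vartheta,P_\theta)\le\Lambda\}$, where $\theta$ is the true model. These sets decrease in $t$ and contain $\theta$.
- $\mathcal G$ is the event that, for every $t$, all samples of episode $t$ lie in $C_t$.

### Proof of Main Theorem

Lemma 12 below shows that $\mathcal G$ fails with probability at most $N^{-2}$. If $W\le W_0$ on $\mathcal G$, then Theorem 3, applied to a Bayes-optimal learner, gives
$$\mathrm{Reg}(\mathrm{RDS})\le38q\big[(W_0+1)(\mathrm{OPT}+3)+8\big].\tag{2}$$
It remains to bound $W$ on $\mathcal G$.

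Among the finitely many functions $\theta\mapsto P_\theta(\tau)$, choose a basis of their span with the largest determinant in absolute value. This is a barycentric spanner [17]. By Cramer's rule,
$$P_\theta(\tau)=\langle f(\tau),v(\theta)\rangle,\qquad f(\tau)\in[-1,1]^r,\quad v(\theta)\in[0,1]^r.$$
A grid of mesh $\delta/r$ in $v$ gives $J\le(r/\delta)^r$. Since $r\le(|A||Z|)^h$, we get $\Lambda=O(rh\ell)$.

Let $\overline P_t(\tau)$ and $\underline P_t(\tau)$ be the supremum and infimum of $P_\vartheta(\tau)$ over $C_t$. In the spirit of variance-weighted regression [18], define
$$\phi_t(\tau)=\frac{f(\tau)}{\sqrt{\overline P_t(\tau)+\delta}},\qquad X_t=\sum_{\tau\in\pi_t}\phi_t(\tau)\phi_t(\tau)^\top,\qquad\Sigma_t=\frac Ir+\sum_{s<t}X_s.$$

Take $\vartheta\in C_t$ and $x=v(\vartheta)-v(\theta)$. For $s<t$, both models lie in $C_s$, so
$$\frac{(P_\vartheta-P_\theta)^2}{\overline P_s+\delta}\le4\big(\sqrt{P_\vartheta}-\sqrt{P_\theta}\big)^2.$$
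It follows that $x^\top\Sigma_tx\le1+4\Lambda$. By Cauchy–Schwarz, at every trajectory,
$$\frac{(\overline P_t-\underline P_t)^2}{\overline P_t+\delta}\le4(1+4\Lambda)\,\phi_t^\top\Sigma_t^{-1}\phi_t.$$

For $0\le a\le b$ we have $(\sqrt b-\sqrt a)^2\le2(b-a)^2/(b+\delta)+\delta$, as one sees by treating $b\le\delta$ and $b>\delta$ separately. On $\mathcal G$, all sampled likelihoods lie between $\underline P_t$ and $\overline P_t$. Since also $w_t\le1$,
$$w_t\le8(1+4\Lambda)\min\{1,\mathrm{tr}(\Sigma_t^{-1}X_t)\}+1/N.$$
Finally, $\mathrm{tr}X_t\le r|Z|^h/\delta$. Lemma 13 gives $W=O(\Lambda\,rh\ell)=O(r^2h^2\ell^2)$, and (2) completes the proof. ∎

The two supporting lemmas use standard arguments (compare [3, 15, 19]).

**Lemma 12.** $\Pr(\mathcal G)\ge1-N^{-2}$.

*Proof.* Choose a model $\tilde\theta$ in each cell and put $\tilde P=(P_{\tilde\theta}+\delta)/(1+1/N)$. This sums to one over every policy, and $\tilde P\ge P_\theta/(1+1/N)$ for all $\theta$ in the cell.

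Let $Q_s$ be the Bayesian prediction for episode $s$ under the uniform prior on these $J$ functions. Then
$$\prod_{s<t}Q_s(\tau_s)\ge\frac1{eJ}\prod_{s<t}P_\theta(\tau_s).$$
Given $\theta$, $\mathcal F_s$ and $\pi_s$, the expectation of $\sqrt{Q_s(\tau_s)/P_\theta(\tau_s)}$ is $1-\frac12H^2_{\pi_s}(P_\theta,Q_s)$. Hence
$$\prod_{s<t}\sqrt{\frac{Q_s(\tau_s)}{P_\theta(\tau_s)}}\;\exp\Big(\tfrac12H^2_{\pi_s}(P_\theta,Q_s)\Big)$$
has expectation at most one. By Markov's inequality, $\sum_{s<t}H^2_{\pi_s}(P_\theta,Q_s)\le\Lambda/4$ except with probability $1/((M+1)N^3)$.

Each sample of episode $t$ has the same joint law with $\mathcal F_t$ as $\theta$, so it obeys the same bound. A union bound and the triangle inequality finish the proof. ∎

**Lemma 13.** *Let $X_1,\dots,X_N$ be positive semidefinite $m\times m$ matrices of trace at most $b$, and let $\Sigma_t=cI+\sum_{s<t}X_s$ with $c>0$. Then*
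$$\sum_t\min\{1,\mathrm{tr}(\Sigma_t^{-1}X_t)\}\le2m\ln(1+Nb/c).$$

*Proof.* We have $\det\Sigma_{t+1}/\det\Sigma_t\ge1+\mathrm{tr}(\Sigma_t^{-1}X_t)$ and $\min\{1,x\}\le2\ln(1+x)$. Telescope, and use $\det\Sigma_{N+1}\le(c+Nb)^m$. ∎

## C Proof of Theorem 7

The likelihood rank can now be exponential. Instead we show that prediction errors are equivalent, up to polynomial factors, to linear functions of a short feature vector.

### Notation

We keep the notation of Appendix B. Observability implies $|S|\le|Z|$ and $\alpha\le1$. The letter $C$ denotes absolute constants. Along a trajectory, each model defines the following quantities.

- $o(a,z)=\max_sO(z|s,a)$ and $G_{az}=\mathrm{diag}(O(z|\cdot,a))/o(a,z)$. If $o(a,z)=0$, we take $G_{az}=I$.
- $U_i=T_{a_{i+1}}G_{a_iz_i}$, where $T_a$ is the column-stochastic transition matrix. Its $\ell_1$ operator norm is at most 1, and $\mathbf 1^\top U_iy\ge\min_sy(s)$ for $y\ge0$.
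- The predicted state distributions are $\rho_1=T_{a_1}b_0$ and $\rho_{i+1}=U_i\rho_i/\mathbf 1^\top U_i\rho_i$. All their entries are at least $\eta$.
- The predicted observation distributions are $p_i=O_{a_i}\rho_i$. They satisfy $\eta\,o(a_i,z)\le p_i(z)\le o(a_i,z)$, and the likelihood is $\prod_ip_i(z_i)$.

Unmarked symbols refer to the true model $\theta$, primes to another model $\vartheta\in\Theta$, and a superscript $j$ to $\theta_j$. Expectation over one episode of $\pi$ in $\theta$ is written $\mathbf E^\pi$. Put $H_0=0$ and
$$H_i^2=\sum_z\Big(\sqrt{p_i(z)}-\sqrt{p_i'(z)}\Big)^2,\qquad v_i=\sum_z\max_j\Big(\sqrt{p_i(z)}-\sqrt{p_i^j(z)}\Big)^2.$$

The features are $\phi_1=e_{a_1}\otimes\rho_1$ and $\phi_{i+1}=e_{(a_i,z_i,a_{i+1})}\otimes\rho_i\otimes\rho_{i+1}$, where $e$ denotes a standard basis vector. We place the two kinds in orthogonal blocks of $\mathbb R^m$, with $m\le2|S|^2|A|^2|Z|$. They have Euclidean norm at most 1 and do not depend on $\vartheta$.

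### Proof of Main Theorem

A model has at most $3|S||A||Z|$ entries. Changing each by at most $\epsilon$ changes a likelihood by at most $(2h+1)|Z|\epsilon$. A grid on the entries therefore gives $\Lambda=O(|S||A||Z|h\ell)$.

Let $X_t=\mathbf E^{\pi_t}\sum_i\phi_i\phi_i^\top$ and $\Sigma_t=I+\sum_{s<t}X_s$. Let $B_\vartheta$ be the matrix of Lemma 15. For $\vartheta\in C_t$, Lemmas 14(a) and 15(a) give
$$\mathrm{tr}(B_\vartheta\Sigma_tB_\vartheta^\top)\le C|Z|\alpha^{-4}(m+h\Lambda).$$
For any $\phi$, we have $\|B_\vartheta\phi\|_2^2\le\mathrm{tr}(B_\vartheta\Sigma_tB_\vartheta^\top)\,\phi^\top\Sigma_t^{-1}\phi$. On $\mathcal G$, Lemmas 14(b) and 15(b), together with $w_t\le1$, then give
$$w_t\le C|S||Z|^2h^3\alpha^{-4}\eta^{-5}(m+h\Lambda)\min\{1,\mathrm{tr}(\Sigma_t^{-1}X_t)\}.$$
By Lemma 13, the last factor sums to $O(m\ell)$. Thus $W=O(|S|^5|A|^4|Z|^4h^5\alpha^{-4}\eta^{-5}\ell^2)$ on $\mathcal G$, and (2) applies. ∎

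**Lemma 14.** *For every policy $\pi$:*

(a) $\mathbf E^\pi H_i^2\le4H_\pi^2(P_\vartheta,P_\theta)$ *for each $i$;*

(b) $w(\pi)\le4h\,\mathbf E^\pi\sum_iv_i$.

*Proof.* (a) Consider three laws for the first $i$ observations: that of $\theta$, that of $\vartheta$, and the law that uses $\theta$ for $i-1$ steps and then $\vartheta$. The squared Hellinger distance from the first to the third is $\mathbf E^\pi H_i^2$. By data processing, both are within distance $H_\pi(P_\vartheta,P_\theta)$ of the second.

(b) From $\sqrt{P_j}-\sqrt{P^-}\le|\sqrt{P_j}-\sqrt{P_\theta}|+(\sqrt{P_\theta}-\sqrt{P^-})_+$ we get
$$w(\pi)\le2\max_jH^2_\pi(P_j,P_\theta)+2\,\mathbf E^\pi\Big(1-\sqrt{P^-/P_\theta}\Big)_+^2.$$
For the first term, switch from $\theta_j$ to $\theta$ one step at a time, starting with the first step. The triangle inequality gives $H_\pi(P_j,P_\theta)\le\sum_i(\mathbf E^\pi v_i)^{1/2}$. For the second term,
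$$\Big(1-\sqrt{P^-/P_\theta}\Big)_+\le\sum_i\max_j\Big(1-\sqrt{p_i^j(z_i)/p_i(z_i)}\Big)_+,$$
and the $i$th summand has second moment at most $\mathbf E^\pi v_i$. Apply Cauchy–Schwarz to both. ∎

**Lemma 15.** *For each $\vartheta\in\Theta$ there is a matrix $B_\vartheta$, with squared Frobenius norm at most $Cm|Z|\alpha^{-4}$, such that on every trajectory and for all $i$ and $z$:*

(a) $\|B_\vartheta\phi_i\|_2^2\le C|Z|\alpha^{-4}(H_{i-1}^2+H_i^2)$;

(b) $\big(\sqrt{p_i(z)}-\sqrt{p_i'(z)}\big)^2\le C|S|h\,\eta^{-5}\sum_{k=1}^h\|B_\vartheta\phi_k\|_2^2$.

*Proof.* Decode the true prediction with the other model's sensor, setting $y_i=(O'_{a_i})^\dagger p_i$. Then $\|y_i\|_1\le1/\alpha$, and
$$\epsilon_i:=\|y_i-\rho_i'\|_1\le\|p_i-p_i'\|_1/\alpha\le2H_i/\alpha.$$
The following residuals measure how far the $y_i$ are from obeying the equations of $\vartheta$:
$$\xi_1=y_1-\rho'_1,\qquad\xi_{i+1}=(\mathbf 1^\top U'_iy_i)\,y_{i+1}-U'_iy_i,\qquad\zeta_i(z)=\frac{(p_i-O'_{a_i}y_i)(z)}{\sqrt{o+o'}}.$$
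Here $o$ and $o'$ are evaluated at $(a_i,z)$. If both vanish, then $p_i(z)=p_i'(z)=0$, and we set $\zeta_i(z)=0$.

Since each $\rho_i$ sums to one, $(\xi_i,\zeta_i)$ is a linear function $B_\vartheta\phi_i$ of the feature. The columns of $B_\vartheta$ are obtained by substituting basis vectors for the true state distributions. In a column, the $\xi$ part has $\ell_1$ norm at most $2/\alpha^2$, and each $\zeta$ entry is at most $\sqrt2/\alpha$ in absolute value. This proves the norm bound.

We record two estimates. They follow from $\eta o\le p_i(z)\le o$, its primed version, and $p_i'=O'_{a_i}\rho_i'$:
$$\sqrt\eta\,\Big|\sqrt{p_i(z)}-\sqrt{p_i'(z)}\Big|\le\frac{|p_i(z)-p_i'(z)|}{\sqrt{o+o'}}\le\sqrt2\,H_i,\qquad\Big|\zeta_i(z)-\frac{p_i(z)-p_i'(z)}{\sqrt{o+o'}}\Big|\le\epsilon_i.\tag{3}$$

(a) By (3), $|\zeta_i(z)|\le4H_i/\alpha$. We have $\|\xi_1\|_1=\epsilon_1$. Subtracting the identity $(\mathbf 1^\top U_i'\rho_i')\rho'_{i+1}-U_i'\rho_i'=0$ from $\xi_{i+1}$ gives $\|\xi_{i+1}\|_1\le\epsilon_{i+1}/\alpha+2\epsilon_i$. Together these imply (a).

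(b) Put $x_i=2\|\xi_i\|_1/\eta^2$ and $x=\sum_ix_i$. We claim that
$$\Big|\sqrt{p_i(z)}-\sqrt{p_i'(z)}\Big|\le\eta^{-1/2}\big(|\zeta_i(z)|+6x\big).$$
Part (b) follows from this by Cauchy–Schwarz. The claim is trivial if $x>1/4$. Otherwise, by (3), it suffices to show $\epsilon_i\le6x$.

Define $\tilde y_1=\rho_1'$ and $\tilde y_{i+1}=U'_iy_i/\mathbf 1^\top U_i'y_i$. We show by induction that $\tilde y_i$ is a probability vector with entries at least $\eta$, and that $\|y_i-\tilde y_i\|_1\le\eta x_i$. This is clear for $i=1$. If it holds at $i$, then
$$(1-x_i)\tilde y_i\le y_i\le(1+x_i)\tilde y_i.$$
In particular, all entries of $y_i$ are at least $\eta/2$, so $\mathbf 1^\top U'_iy_i\ge\eta/2$. Mixing and the definition of $\xi_{i+1}$ now give both statements at $i+1$.

Next consider $\max_s\ln(\tilde y_i/\rho'_i)(s)-\min_s\ln(\tilde y_i/\rho'_i)(s)$, which is Hilbert's projective metric (compare [20]). It is zero at $i=1$. Replacing $\tilde y_i$ by $y_i$ increases it by at most $\ln\frac{1+x_i}{1-x_i}\le3x_i$. Applying the nonnegative matrix $U_i'$ to both vectors and normalizing does not increase it. So it never exceeds $3x$.

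Both vectors sum to one, and therefore $\|\tilde y_i-\rho_i'\|_1\le e^{3x}-1\le5x$. Hence $\epsilon_i\le6x$. ∎

## D Proof of Theorem 8

We use a theorem of Dinur and Safra [21]. For each fixed $c'<1$, given a monotone Boolean formula of size $n$, it is NP-hard to approximate the minimum number of true variables in a satisfying assignment within a factor $2^{(\log n)^{c'}}$.

We turn a formula into a learning problem in which some experiments are safe only after others have been performed. This is analogous to AND/OR scheduling [22].

### Definitions

**Rules and words.** Convert the formula, with linear growth, into a monotone circuit with $n$ nodes, one node per variable, and fan-in and fan-out at most two. Its output is a gate called the root. We assume that $n$ is large.

A *rule* for a node has a *body*, which is a set of nodes that together make it true:

- a variable has one rule, with empty body;
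- an AND gate has one rule, whose body is its inputs;
- an OR gate has one rule for each input, with that input as its body.

Each node has at most two rules and lies in at most two bodies.

Take $|A|=\lceil\log_2n\rceil$. Let $L$ be least with $|A|^{L-1}\ge2n+1$, and put $h=L+1=O(\log n/\log\log n)$. The *word* of an episode is its first $L$ actions. Assign distinct words to the rules, and reserve two more, called $*$ and *idle*. Variable rules and $*$ start with action 1. Gate rules and idle start with action 2. Put $\lambda=n^{-6}$.

**Models.** There is a model $\theta_0$ with prior mass $1/2$, and a model $\theta_g$ with mass $1/(2n)$ for each node $g$.

A state consists of a clock and six counters, all modulo $h$ and initially zero. Each action advances the clock. While the clock is below $L$, the action also increments each counter whose pattern it violates at that position. After $L$ steps, a counter is zero exactly when the word matches its pattern. In $\theta_g$ the patterns are as follows:

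- counters 1 and 2 match the rules for $g$;
- counters 3 and 4 match the rules whose body contains $g$;
- counter 5 matches all words starting with action 1;
- counter 6 matches $*$ if $g$ is the root.

Unused counters are incremented by every action and match nothing. In $\theta_0$, only counter 5 is used.

A state with clock $L$ has reward
$$\tfrac12-\tfrac14\,\mathbb I\{\text{counter 3 or 4 is }0\}-\lambda\,\mathbb I\{\text{counter 5 is }0\}+2\lambda\,\mathbb I\{\text{counter 6 is }0\}.$$
It emits a *signal* with probability $\lambda$ if counter 1 or 2 is zero. All other states give no reward and no signal.

Let $\mathrm{loss}_g(u)$ be the reward of the best word in $\theta_g$ minus that of the word $u$. The word $*$ is best for the root, and idle is best in all other models.

**Mixing version.** The observation is the signal bit. At each step, with probability $1/(2h)$, the new state is replaced by a uniform one. Thus $\eta=1/(2h|S|)$. An episode is *live* if no replacement occurs in its first $L$ steps. This has probability $\varepsilon\ge1/2$. Let $\nu_\pi$ be the point mass on the word that $\pi$ plays when it sees no signal.

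**Observable version.** Add an absorbing state with no reward or signal. An episode is *live* with probability $\varepsilon=n^{-11}$, and otherwise starts in this state.

The observation is the signal bit together with an independent *hint* in $S\times\{+,-\}$. In state $s$, the hint $(s',\pm)$ has probability
$$\frac1{2|S|}\Big(1\pm\frac{\mathbb I\{s'=s\}}{2h}\Big).$$
Subtracting the probabilities of opposite hints recovers the state distribution, so $\alpha=1/(2h|S|)$. Let $\nu_\pi$ be the law of the word that $\pi$ plays under uniform hints and no signal.

**Size.** In both versions, take $N=\lceil n^4/(\varepsilon\lambda)\rceil$. Then $N$ and $(|A||Z|)^h$ are polynomial in $n$. The quantities $|S|$, $|A|$, $|Z|$, $h$, $\log N$, and $1/\eta$ or $1/\alpha$, are polylogarithmic in $n$.

### Proof of Main Theorem

We use Lemma 16 below. Let $k\ge1$ be the size of a minimum satisfying assignment, and put $n_0=1/(\varepsilon\lambda)$.

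**A small assignment gives small regret.** List the nodes that the assignment makes true, in topological order. For each such $g$, choose a rule with a true body and play it $\lceil Cn_0\ln(nN)\rceil$ times, for a large constant $C$. By Lemma 16(c) and Chernoff's bound, the number of signals decides whether the model is $\theta_g$ with error at most $1/(nN)$. After a positive decision, play the best word for $\theta_g$ forever. If there is none, play idle.

Errors contribute at most 1 to the Bayes regret. Without errors, the penalty of $1/4$ is never incurred in a live episode, and the final word is optimal. Each variable rule costs $O(\log n)$ in total. The root's model incurs an additional $O(n\log n)$, but has mass $1/(2n)$. Hence $\mathrm{OPT}=O(k\log n)$.

**Small regret gives a small assignment.** Consider a learner with Bayes regret $\varrho=o(n^3)$. Its regret is at most $2\varrho$ in $\theta_0$ and at most $2n\varrho$ in each $\theta_g$.

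Define the *effort* on a word $u$ up to episode $t$ as $\sum_{s\le t}\nu_{\pi_s}(u)$. A node *opens* when the total effort on its rules reaches $n_0$.

Suppose that an event $E$ is determined by the policies up to the episode in which $g$ opens, or up to episode $N$ if it never does. Then
$$\Pr\nolimits_0(E)^2\le e^3\Pr\nolimits_g(E).\tag{4}$$
To see this, let $Y_t$ be the likelihood ratio of $\theta_0$ to $\theta_g$ after $t$ episodes. In the notation of Lemma 16(b), $Y_t^2/\prod_{s\le t}(1+D_g(\pi_s))$ is a martingale under $\theta_g$. Over the episodes before $g$ opens, the terms $D_g(\pi_s)$ sum to at most 3. So the stopped ratio has second moment at most $e^3$, and Cauchy–Schwarz gives (4).

Now take a rule with $g$ in its body. Let $E$ be the event that the effort on this rule reaches $n_0/2$ while $g$ is not open. On $E$, Lemma 16(a) gives $\sum_t\Delta_{\theta_g}(\pi_t)\ge1/(16\lambda)$. Thus $\Pr_g(E)\le32\varrho/n^5$. By (4), the union of these at most $2n$ events has $\theta_0$-probability $O(\sqrt{\varrho/n^3})=o(1)$.

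Next suppose that the root never opens. There are two cases.

- If the effort on $*$ is at least $N/2$, the regret in $\theta_0$ is at least $n^4/4$. This has $\theta_0$-probability $o(1)$.
- Otherwise, the regret in the root's model is at least $n^4/4$. This has probability at most $8\varrho/n^3$ in that model, and hence $\theta_0$-probability $o(1)$ by (4).

With $\theta_0$-probability $1-o(1)$, therefore, the root opens and every open gate has a rule whose body is open. By induction through the circuit, the open variables then form a satisfying assignment.

Each open variable contributes at least $1/2$ to the regret in $\theta_0$, so their expected number is at most $4\varrho$. With probability at least $1/2$, we obtain a satisfying assignment of size at most $16\varrho$.

**The reduction.** A planner as in the theorem is $K$-competitive on one of the two versions, with $K\le2^{(\log n)^c}\,\mathrm{polylog}(n)\le n$. Its regret is then $\varrho=O(Kk\log n)=o(n^3)$.

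We can simulate it in $\theta_0$ and compute the open variables in time polynomial in $n$. This is a randomized $O(K\log n)$-approximation of $k$. By [21], with any $c'\in(c,1)$, it implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

**Lemma 16.** *In both versions the following hold.*

(a) *For every model, including $\theta_0$, we have $\Delta_{\theta_g}(\pi)\ge\frac\varepsilon2\sum_u\nu_\pi(u)\,\mathrm{loss}_g(u)$. Playing a fixed word $u$ has regret exactly $\varepsilon\,\mathrm{loss}_g(u)$.*

(b) *For every node $g$,*
$$D_g(\pi):=\sum_{\tau\in\pi}\frac{(P_{\theta_0}(\tau)-P_{\theta_g}(\tau))^2}{P_{\theta_g}(\tau)}\le2\varepsilon\lambda\,\nu_\pi(\text{rules for }g)+\frac1N,$$
*with the convention $0/0=0$.*

(c) *When a rule for $g$ is played, a signal occurs at step $L$ with probability $b+\varepsilon\lambda$ in $\theta_g$ and with probability $b$ in all other models, where $b\le\varepsilon\lambda$.*

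*Proof.* Consider the mixing version. Between one replacement and the next, or the end of the episode, the clock equals $L$ at most once. Until then, the observations do not depend on the freshly drawn counters, and the actions only shift them. The counters are therefore uniform at that time, independently of all earlier observations.

It follows that rewards and observations in episodes that are not live have the same law for all models and policies. This proves (a), and (c) with $b\le(1-\varepsilon)\lambda$. In a live episode, $\theta_0$ and $\theta_g$ differ observably only in the signal at step $L$, and only if a rule for $g$ is played. The chi-squared divergence is then $\lambda/(1-\lambda)\le2\lambda$. Its joint convexity gives (b).

In the observable version, (c) holds with $b=0$. Along any state path, each hint sequence has probability within a factor 2 of its uniform probability $\omega$, since $(1\pm\frac1{2h})^h\in[\frac12,2]$. The law of the word in a live episode is thus within a factor 2 of $\nu_\pi$, which proves (a).

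A trajectory without a signal has $P_{\theta_g}\ge\omega/4$ and $|P_{\theta_0}-P_{\theta_g}|\le2\varepsilon\omega$. Such trajectories contribute at most $16\varepsilon^2\le1/N$ to $D_g(\pi)$. Trajectories with a signal are impossible in $\theta_0$, so they contribute their total probability in $\theta_g$. This is at most $2\varepsilon\lambda\,\nu_\pi(\text{rules for }g)$, which proves (b). ∎
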